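# Sharp efficiency bounds for Bernoulli factory MCMC with bounded mean cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The portkey Barker's algorithm samples exactly from a target that is accessible only through coin flips. It keeps the mean number of flips per iteration below a chosen level $K$, and pays for this with extra rejections. We ask how many rejections are unavoidable for a reversible acceptance rule that uses the coins as black boxes. If two states have equal bounds and equal coin probability $p$, no such rule of mean cost $K$ accepts with probability above $Kp/(Kp+1-p)$. For each integer $K$ we construct a Bernoulli factory that attains this value for all $p$ at once. For equal bounds, its acceptance function is the only one to do so. In stationarity it uses exactly $K$ flips per iteration on average, whatever the target. Its asymptotic variance never exceeds that of portkey Barker's with the same cost bound, nor that of the pseudo-marginal algorithm with $K$ flips. If all coin probabilities are at least $\delta$, its acceptance probability is within a factor $1+(1-\delta)/(K\delta)$ of Metropolis-Hastings, and this factor cannot be reduced.

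## 1 Introduction

An accept-reject Markov chain Monte Carlo (MCMC) algorithm for a density $\pi$ proposes a move from $x$ to $y$ with density $q(x,y)$. Write $a=\pi(x)q(x,y)$ and $b=\pi(y)q(y,x)$. The Metropolis-Hastings (MH) and Barker's acceptance probabilities are

$$\alpha_{\rm MH}(x,y)=\frac{b}{\max(a,b)},\qquad \alpha_{\rm B}(x,y)=\frac{b}{a+b}.$$

The first is the best reversible choice (Peskun, 1973). For many intractable posteriors, however, we only know that $a=c_xp_x$ and $b=c_yp_y$, where the bounds $c_x,c_y$ are available and coins with the unknown probabilities $p_x,p_y$ can be flipped. The two-coin algorithm of Gonçalves et al. (2017) then produces events of probability $\alpha_{\rm B}$, but its mean cost is unbounded as the coins become rare.

Vats et al. (2022) removed this defect with the portkey Barker's algorithm. In our parameterisation it uses fewer than $K$ flips on average, and accepts with probability

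$$\alpha_{(\beta)}(x,y)=\frac{b}{a+b+(c_x+c_y)/K},\qquad K=\frac{\beta}{1-\beta}.\tag{1}$$

Their Theorem 4 places this within a factor $1+1/(K\delta)$ of $\alpha_{\rm B}$ when the coin probabilities exceed $\delta$. It leaves open what the best possible guarantee for a given $K$ is.

Some known rules go beyond Barker's. The one-hit kernel (Lee et al., 2012; Lee and Łatuszyński, 2014) and the generalised Barker's rules of Agrawal et al. (2023) can accept more often, but their mean costs are again unbounded. The pseudo-marginal algorithm (Andrieu and Roberts, 2009) with $K$ flips has a fixed cost, as does its marginal variant in Lee et al. (2012). Both approach the MH acceptance rate only at speed $K^{-1/2}$ when $a=b$. Stumpf-Fétizon and Gonçalves (2025) treat the separate problem of products of many coins. As for lower bounds, Mendo (2019) bounds the cost of simulating a *prescribed* function of a coin, and Zhang et al. (2020) find the order of the batch size needed by exact minibatch MH.

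We allow the acceptance function to be arbitrary and obtain an exact constant. Call $\{x,y\}$ a *tie* if $c_x=c_y$ and $p_x=p_y=p$. Ties are the limiting case of small proposed moves. We show that at a tie, every reversible black-box rule of mean cost at most $K$ satisfies

$$\alpha(x,y)\le \frac{Kp}{Kp+1-p}.\tag{2}$$

For integer $K$ we attain (2) with a new factory, the *seesaw algorithm*, which does not need to know $p$. With $c=\max(c_x,c_y)$, its acceptance probability at any pair satisfies

$$\alpha_K(x,y)\ \ge\ \frac{b}{\max(a,b)+\{c-\max(a,b)\}/K}.$$

Compared with (1), the sum $a+b$ has become a maximum. The benchmark is therefore MH and no longer Barker's.

Section 3 presents the algorithm, shows that its stationary mean cost is exactly $K$, and compares it with portkey Barker's and pseudo-marginal MCMC. Section 4 proves (2), the uniqueness of the rule attaining it, and approximate optimality away from ties. It also shows that the additive constant in our variance bound cannot be reduced by algorithms with memory. Section 5 treats lower bounds on the target, and Section 6 gives examples.

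## 2 Acceptance rules and their cost

Fix $x\ne y$ and suppose that $0<p_x,p_y<1$. The bounds need only be known up to a common constant. Throughout,

$$c=\max(c_x,c_y),\qquad M=\max(a,b),\qquad m=\min(a,b).$$

A *rule* consists of two randomised procedures, one for each direction of the move. Each flips the two coins in an adaptively chosen order, stops almost surely, and outputs 1 (accept) or 0 (reject). Flips are independent, and the procedures learn about $p_x,p_y$ only through them. Let $\alpha(x,y),\alpha(y,x)$ be the acceptance probabilities and $N(x,y),N(y,x)$ the mean numbers of flips.

The rule is *exact* if

$$a\,\alpha(x,y)=b\,\alpha(y,x)\tag{3}$$

for all $(p_x,p_y)$ in an open set containing the true value. It is *globally exact* if this set is $(0,1)^2$. Its *cost* is

$$\bar N=\frac{aN(x,y)+bN(y,x)}{a+b}.$$

This is the mean number of flips in an iteration of the stationary chain, given that the current and proposed states form the pair $\{x,y\}$. The condition $\bar N\le K$ is weaker than a bound of $K$ in each direction. For the portkey algorithm,

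$$N(x,y)=\Big(\frac1K+\frac{a+b}{c_x+c_y}\Big)^{-1},$$

whose supremum over the coin probabilities is $K$.

For a $\pi$-reversible kernel $P$, let $\mathrm{var}(g,P)\in[0,\infty]$ be the asymptotic variance of the ergodic averages of $g\in L^2(\pi)$. Let $\mathcal E_P(f)=\langle f,(I-P)f\rangle$. For centred $g$, the spectral theorem gives

$$\mathrm{var}(g,P)+\mathrm{Var}_\pi(g)=2\sup_{f\in L^2(\pi)}\{2\langle f,g\rangle-\mathcal E_P(f)\}.\tag{4}$$

For an accept-reject kernel, $\mathcal E_P(f)=\frac12\iint a\,\alpha(x,y)\{f(x)-f(y)\}^2\,dx\,dy$. Thus, if $P$ and $P'$ share a proposal and $\alpha'\le\rho\,\alpha$ for a constant $\rho$, then

$$\mathrm{var}(g,P)\le\rho\,\mathrm{var}(g,P')+(\rho-1)\mathrm{Var}_\pi(g).\tag{5}$$

This is the usual quantitative Peskun ordering; see Łatuszyński and Roberts (2013).

## 3 The seesaw algorithm

Let $K\ge1$ be an integer. Algorithm 1 keeps a balance $S$ between the heads of the two coins, weighted by their bounds, and always flips the coin that is behind. A counter $D$ accumulates the signs of $S$. Almost surely $S$ is never zero.

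> **Algorithm 1** Seesaw algorithm for a move from $x$ to $y$
>
> 1. Draw $U\sim U(0,c_x)$. Set $S=U$ and $D=1$.
> 2. If $S>0$, draw $C\sim\mathrm{Bern}(p_y)$ and set $S\leftarrow S-c_yC$. Otherwise, draw $C\sim\mathrm{Bern}(p_x)$ and set $S\leftarrow S+c_xC$.
> 3. Set $D\leftarrow D+\mathrm{sign}(S)$.
> 4. If $D=0$, output 1. If $D=K+1$, output 0. Otherwise go to Step 2.

Denote the acceptance probability by $\alpha_K$ and the Markov kernel by $P_K$. We may also impose a *deadline* $n_0$, the same in both directions, and output 0 if $n_0$ flips have produced no decision. There is no deadline unless one is mentioned.

For $K=1$ this is the rule of Marjoram et al. (2003). When $c_x=c_y$, the algorithm changes coin after each head. The flips then follow the play-the-winner design that Sobel and Weiss (1970) used to select the better of two treatments, with a tail counted as a win.

**Theorem 1.** *Algorithm 1 is globally exact, with or without a deadline. Without a deadline, for all $c_x,c_y,p_x,p_y$,*

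$$\bar N=K\qquad\text{and}\qquad N(x,y)\le 2K-1.$$

*Proof.* Repeat Step 2 indefinitely, and regard $(-c_y,c_x)$ as a circle of length $c_x+c_y$. A head of either coin then moves $S$ by $+c_x$, and a tail leaves it in place. The probability of a head is $\eta(s)=p_y$ for $s>0$ and $\eta(s)=p_x$ for $s<0$. The probability density

$$\mu(s)=\frac{p_xp_y}{(a+b)\,\eta(s)}$$

is invariant, because $\mu\eta$ is constant. Let $(S_n)_{n\ge0}$ be the stationary chain. Put $\xi_n=\mathrm{sign}(S_n)$, $Z_0=0$, $Z_n=\xi_1+\dots+\xi_n$ and

$$\tau=\min\{n\ge1:|Z_n|\in\{0,K+1\}\}.$$

With probability $a/(a+b)$ we have $\xi_1=1$, and then $(S_n,Z_n)_{1\le n\le\tau}$ is a run of Algorithm 1 from $x$ to $y$. Otherwise $(-S_n,-Z_n)_{1\le n\le \tau}$ is a run from $y$ to $x$. Either run makes $\tau-1$ flips, and the $n$th is a flip of the $p_y$-coin exactly when $\xi_n=1$. Almost surely $K$ consecutive tails eventually occur, giving $K+1$ equal signs. Hence the range of $Z$ eventually exceeds $K$, and $\tau<\infty$.

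*Exactness.* The time reversal of $(S_n)$ moves from $s$ to $s-c_x$ with probability $\eta(s)$, and otherwise stays. The reflection $s\mapsto c_x-s$ of the circle preserves $\mu$ and the sign, and turns the reversed chain into the original one. So $(\xi_1,\dots,\xi_n)$ and $(\xi_n,\dots,\xi_1)$ have the same law. If $Z_n=0$, reversing the order of the signs replaces $Z_k$ by $-Z_{n-k}$. Therefore, for every $n$,

$$\Pr(\xi_1=1,\ \tau=n,\ Z_n=0)=\Pr(\xi_1=-1,\ \tau=n,\ Z_n=0).$$

Summing over all $n$, or over $n\le n_0+1$, gives (3).

*Cost.* Let $\phi(j,n)$ be the number of sets of $K$ consecutive integers that contain $Z_j,\dots,Z_n$. Exactly one such set contains $Z_1$ but not $0$, namely $\{1,\dots,K\}$ or its negative. Thus, for $n\ge1$,

$$\phi(1,n)-\phi(0,n)=\mathbb 1\{\tau>n\}.$$

Fix $e\in\{-1,1\}$ and put $f_n=E[\phi(0,n)\mathbb 1\{\xi_n=e\}]$. By stationarity, $\Pr(\tau>n,\xi_n=e)=f_{n-1}-f_n$. Also $f_0=K\Pr(\xi_0=e)$ and $f_n\to0$. Hence

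$$E\,\#\{1\le n<\tau:\xi_n=e\}=K\Pr(\xi_1=e).$$

Adding the two cases gives $\bar N=K$. The case $e=1$ shows that a run from $x$ to $y$ flips the $p_y$-coin at most $K$ times on average. Since $Z_{\tau-1}\ge1$ in such a run, it flips the $p_x$-coin at least once less. ∎

The cost identity is a relative of Kac's (1947) recurrence formula. It also parallels the observation of Blanco and Fournier (2003) that the mean length of a path through a scattering medium does not depend on the scattering rate.

To study $\alpha_K$, let $X_0,X_1,\dots\sim c_x\mathrm{Bern}(p_x)$ and $Y_1,Y_2,\dots\sim c_y\mathrm{Bern}(p_y)$ be independent. For $i\ge1$, $X_i$ and $Y_i$ represent the $i$th flips of the two coins. Put $A_i=X_1+\dots+X_i$ and $B_j=Y_1+\dots+Y_j$, with $A_0=B_0=0$.

**Lemma 1.** *Let $I$ be the first $i\ge0$ with $U+A_i\notin[B_{i+1},B_{i+K}]$. If $U+A_I>B_{I+K}$, Algorithm 1 rejects. If $U+A_I<B_{I+1}$, it accepts after $2I+1$ flips.*

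*Proof.* After $i$ flips of the $p_x$-coin and $j$ of the $p_y$-coin, $S=U+A_i-B_j$ and $D=j-i+\mathrm{sign}(S)$. Let $j_i=\min\{j:B_j>U+A_i\}$ and $j_{-1}=0$. While $i$ is fixed, $j$ runs from $j_{i-1}$ to $j_i$. During this stage $D=j-i+1$ for $j<j_i$, and $D=j_i-i-1$ at the end. If the algorithm has not stopped earlier, it therefore rejects in this stage exactly when $j_i>i+K$. It accepts exactly when $j_i\le i+1$, in which case $j_i=i+1$. ∎

Next we express the rejection probability through a convex function. Define

$$L_n=\max\sum_r\big\{X_{s_r}+\dots+X_{t_r}-(B_{t_r+K}-B_{s_r})\big\},$$

where the maximum is over all families, possibly empty, of disjoint blocks $\{s_r,\dots,t_r\}\subset\{0,\dots,n-1\}$. This is the demand lost by a queue with bounded waiting times (compare Barrer, 1957). The next lemma is a duality of the kind studied by Siegmund (1976).

**Lemma 2.** $a\{1-\alpha_K(x,y)\}=\lim_{n\to\infty}E(L_n)/n$.

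*Proof.* Set $e_{-1}=0$ and

$$d_i=\max(e_{i-1},B_i),\qquad e_i=\min(d_i+X_i,\,B_{i+K}),\qquad \ell_i=X_i-(e_i-d_i)\ge0.$$

We first show that $L_n=\sum_{i<n}\ell_i$. The intervals $[d_i,e_i]\subset[B_i,B_{i+K}]$ have disjoint interiors. So every block satisfies

$$\ell_s+\dots+\ell_t\ge X_s+\dots+X_t-(B_{t+K}-B_s).$$

Conversely, start a new piece of $\{0,\dots,n-1\}$ at each $s$ with $d_s=B_s$. In each piece containing a positive $\ell_i$, let $t$ be the last such index. The intervals with indices $s,\dots,t$ tile $[B_s,B_{t+K}]$, so these blocks give equality and include every positive $\ell_i$.

Write $L_n(u)$ for the value of $L_n$ when $X_0=u$. It is continuous and piecewise linear in $u$, with slopes 0 and 1. Take $u\in(0,c_x)$ not of the form $B_j-A_i$, let $I$ be the index in Lemma 1 for $U=u$, and let $n>I$. Near $u$ we have $e_i=u+A_i$ and $\ell_i=0$ for $i<I$. If the algorithm rejects, then $\ell_I=u+A_I-B_{I+K}$ and $e_I=B_{I+K}$. If it accepts, then $\ell_I=0$ and $d_{I+1}=B_{I+1}$. In both cases the later terms are locally constant in $u$. Hence $L_n'(u)$ is the indicator of rejection.

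Finally, $L_n(0)$ has the law of $L_{n-1}$. By bounded convergence,

$$E L_n-EL_{n-1}=p_x\,E\int_0^{c_x}L_n'(u)\,du\ \longrightarrow\ a\{1-\alpha_K(x,y)\}.$$

Averaging over $n$ completes the proof. ∎

**Theorem 2.** *Let $\Gamma=\sum_{k=0}^{K-1}\{(c-m)/(c-M)\}^k$. Then*

$$\alpha_K(x,y)\ \ge\ \frac{b}{M+(c-M)/\Gamma}\ \ge\ \frac{b}{M+(c-M)/K}.$$

*The first inequality is an equality if $c_x=c_y$. In particular, $\alpha_K=Kp/(Kp+1-p)$ at a tie.*

*Proof.* The second inequality holds because $\Gamma\ge K$.

Suppose first that the bounds are equal, and scale them to 1. The sign of $S$ then changes exactly when a head occurs. Put $\lambda=(1-p_x)/(1-p_y)$. A one-step calculation shows that the process equal to $p_y\lambda^{D-1}$ when $S>0$, and to $p_x\lambda^D$ when $S<0$, is a martingale. It is bounded until the algorithm stops, so $\alpha=\alpha_K(x,y)$ satisfies

$$p_y=p_x\,\alpha+p_y\lambda^K(1-\alpha).\tag{6}$$

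This determines $\alpha$ when $p_x\ne p_y$. For $p_x>p_y$ it gives

$$\frac{p_y}{\alpha}=p_x+\frac{p_x-p_y}{\lambda^{-K}-1}=p_x+\frac{1-p_x}{\Gamma}.$$

The case $p_x<p_y$ follows from (3), and $p_x=p_y$ by continuity. Indeed, for any rule both $\alpha$ and $1-\alpha$ are countable sums of nonnegative polynomials in $(p_x,p_y)$. Both are thus lower semicontinuous, and so $\alpha$ is continuous.

For general bounds, multiply each $X_i$ by an independent $(c/c_x)\mathrm{Bern}(c_x/c)$ variable, and each $Y_j$ by an independent $(c/c_y)\mathrm{Bern}(c_y/c)$ variable. The new variables correspond to equal bounds $c$, with the same $a$ and $b$. The multipliers have mean one and $L_n$ is convex, so by Jensen's inequality $EL_n$ does not decrease. Lemma 2 now gives the result. ∎

The last step is a convex order comparison in the spirit of Andrieu and Vihola (2016). We can now give the counterpart of Theorem 4 of Vats et al. (2022).

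**Theorem 3.** *Suppose that $p_x,p_y\ge\delta$ for all proposed pairs, and let $\varepsilon=(1-\delta)/(K\delta)$. Then $\alpha_{\rm MH}\le(1+\varepsilon)\,\alpha_K$. Consequently,*

$$\mathrm{var}(g,P_K)\le(1+\varepsilon)\,\mathrm{var}(g,P_{\rm MH})+\varepsilon\,\mathrm{Var}_\pi(g).$$

*Proof.* The state with the larger bound shows that $M\ge\delta c$. Hence $(c-M)/K\le\varepsilon M$. Apply Theorem 2 and (5). ∎

The algorithm does not depend on $\delta$, and the next comparison needs no lower bound on the coins at all. For its last part, suppose that $\pi(x)=C_xp_x$, where $p_x$ depends only on $x$, and that $c_x=C_xq(x,y)$. Let $P_{{\rm PM},K}$ be the pseudo-marginal kernel that estimates $\pi(y)$ by $C_y$ times the proportion of heads in $K$ flips. It has the same stationary mean cost as $P_K$.

**Theorem 4.** *Let $\alpha$ and $P$ come from Algorithm 1, either without a deadline or with a deadline $n_0\ge2K-1$. Then*

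$$a\,\alpha(x,y)\ \ge\ \frac{E\min(A_K,B_K)}{K}\ \ge\ \frac{ab}{a+b+c/K}.$$

*Consequently, for every $g\in L^2(\pi)$ we have $\mathrm{var}(g,P)\le\mathrm{var}(g,P_{(\beta)})$, where $P_{(\beta)}$ is the portkey kernel with $\beta/(1-\beta)\le K$. In the setting just described, also $\mathrm{var}(g,P)\le\mathrm{var}(g,P_{{\rm PM},K})$.*

*Proof.* Let $V=\max_{0\le i<K}(B_{i+1}-A_i)\ge0$. If $U<V$, then $U+A_i<B_{i+1}\le B_K$ for some $i<K$. No index up to $i$ can then cause rejection in Lemma 1, so the algorithm accepts within $2K-1$ flips. Thus $\alpha\ge\Pr(U<V)$.

Put $W_k=\sum_{i=1}^k(X_{i-1}-Y_i)$ and $W_0=0$. Then

$$a\Pr(U>V)=E(X_0-V)^+=E\Big(\min_{1\le k\le K}W_k\Big)^+=E\max_{0\le k\le K}W_k-E\max_{0\le k<K}W_k,$$

where the last step reverses the order of the increments. For a random walk with integrable increments, $E\max_{0\le k\le n}W_k=\sum_{k=1}^nE(W_k^+)/k$ (Kac, 1954). So

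$$a\Pr(U<V)=a-\frac{E W_K^+}{K}=\frac{E\min(A_K,B_K)}{K},$$

which proves the first inequality.

For the second, the minimum is concave, so the multipliers in the proof of Theorem 2 reduce us to $c_x=c_y=1$. Then $U<V$ whenever, for some $i<K$, the first $i$ flips of both coins are tails and $Y_{i+1}=1$. Let $s=p_x+p_y-p_xp_y$. Since $(1-s)^K\le1/(1+Ks)$,

$$\Pr(U<V)\ge p_y\frac{1-(1-s)^K}{s}\ge\frac{p_y}{s+1/K}\ge\frac{p_y}{p_x+p_y+1/K}.$$

The portkey comparison follows from (1) and (5). For a function $f$ of $x$ alone, the Dirichlet form of $P_{{\rm PM},K}$ is

$$\frac12\iint \frac{E\min(A_K,B_K)}{K}\{f(x)-f(y)\}^2\,dx\,dy\ \le\ \mathcal E_P(f).$$

Apply (4) on the extended state space, and restrict the supremum to such functions. ∎

With $n_0=2K-1$, we thus have a chain on the original state space that never uses more than $2K-1$ flips in an iteration and uses at most $K$ on average. Its asymptotic variance is still no larger than that of either competitor.

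## 4 Lower bounds

Write $\sigma_x^2=(1-p_x)/p_x$ and $\sigma_y^2=(1-p_y)/p_y$. Equation (3) forces the two acceptance probabilities to respond to changes in the coins, and a procedure can respond only as fast as its flips allow. We quantify this by the sequential Cramér-Rao argument of Wolfowitz (1947), which Mendo (2019) applied to Bernoulli factories.

**Theorem 5.** *Every exact rule with $\bar N<\infty$ and $\alpha(x,y)>0$ satisfies*

$$\sqrt{N(x,y)\frac{1-\alpha(x,y)}{\alpha(x,y)}}+\sqrt{N(y,x)\frac{1-\alpha(y,x)}{\alpha(y,x)}}\ \ge\ \sigma_x+\sigma_y.\tag{7}$$

*Consequently, if $\bar N\le K$ for a real $K>0$, then*

$$\alpha(x,y)\le b\Big/\Big\{\frac{a+b}{2}+\frac{ab\,(\sigma_x+\sigma_y)^2}{2K(a+b)}\Big\}.\tag{8}$$

*At a tie this is (2). The cost is constrained only at the true $(p_x,p_y)$.*

*Proof.* Perturb the probabilities to $p_x-t\sqrt{p_x(1-p_x)}$ and $p_y+t\sqrt{p_y(1-p_y)}$. Consider either procedure, with acceptance probability $\alpha$ and mean number of flips $N$. Let $R_t$ be the likelihood ratio of the flips it makes, and let $\Lambda$ be the derivative of $R_t$ at $t=0$. Each flip contributes to $\Lambda$ a bounded term with conditional mean 0 and conditional variance 1. Wald's identities give

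$$E\Lambda=0,\qquad E\Lambda^2=N,\qquad E(-\log R_t)=O(t^2).$$

Since $ER_t=1$, the variable $Q_t=R_t-1-\log R_t\ge0$ has mean $O(t^2)$. From $(\sqrt r-1)^2\le r-1-\log r$ we obtain $|R_t-1|\le2\sqrt{Q_t}+Q_t$. After division by $|t|$, the first term on the right is bounded in $L^2$ and the second tends to zero in $L^1$. Hence $(R_t-1)/t$ converges to $\Lambda$ in $L^1$ as well as almost surely.

The perturbed acceptance probability is $E(R_t\mathbb 1_{\rm accept})$. Its logarithm therefore has derivative $u=E(\Lambda\mid\text{accept})$ at $t=0$. By the Cauchy-Schwarz inequality,

$$|u|=\frac{|\mathrm{Cov}(\Lambda,\mathbb 1_{\rm accept})|}{\alpha}\le\sqrt{N\frac{1-\alpha}{\alpha}}.\tag{9}$$

Taking logarithms in (3) and differentiating gives

$$u(x,y)-u(y,x)=\sigma_x+\sigma_y,\tag{10}$$

and (7) follows.

Let $F=a\,\alpha(x,y)$. The left side of (7) is

$$\sqrt{aN(x,y)}\sqrt{\frac1F-\frac1a}+\sqrt{bN(y,x)}\sqrt{\frac1F-\frac1b}\ \le\ \sqrt{K(a+b)}\sqrt{\frac2F-\frac{a+b}{ab}}.$$

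Rearranging gives (8). ∎

**Theorem 6.** *Let $K\ge1$ be an integer.*

*(i) Every exact rule with $\bar N\le K$ satisfies*

$$\alpha(x,y)\le\rho(x,y)\,\alpha_K(x,y),\qquad\text{where}\quad\rho(x,y)=\frac Mm\cdot\frac{\max(p_x,p_y)}{\min(p_x,p_y)}.$$

*In particular, $\alpha\le\alpha_K$ at every tie.*

*(ii) Let $c_x=c_y$. Suppose that a globally exact rule has $\bar N\le K$ and attains (2) at a single tie with $p$ irrational. Then $\alpha(x,y)=\alpha_K(x,y)$ for all $(p_x,p_y)\in(0,1)^2$.*

*(iii) At any pair, a globally exact rule with $N(x,y),N(y,x)\le K$ satisfies $\alpha\le2\alpha_K$. It also satisfies $\alpha\le4\alpha_{(\beta)}$, where $\beta/(1-\beta)=K$.*

*Proof.* (i) Let $p_-\le p_+$ be the two coin probabilities. Both $(a+b)/2$ and $2ab/(a+b)$ are at least $m$. So the denominator in (8) is at least $m(K-1+1/p_+)/K$. As in Theorem 3, $b/\alpha_K\le M(K-1+1/p_-)/K$. The second of these expressions is at most $\rho(x,y)$ times the first.

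(ii) At the tie, write $\sigma=\sigma_x=\sigma_y$, so that $(1-\alpha)/\alpha=\sigma^2/K$ in both directions. By (9) and (10),

$$2\sigma=u(x,y)-u(y,x)\le\sigma\sqrt{N(x,y)/K}+\sigma\sqrt{N(y,x)/K}\le2\sigma.$$

Thus $N(x,y)=K$, $u(x,y)=\sigma$, and (9) is an equality. For the procedure from $x$ to $y$, $\Lambda$ is therefore almost surely a function of the output. It equals $\sigma$ on acceptance and, having mean zero, $-K/\sigma$ on rejection.

Let $H$ be the number of heads of the $p_y$-coin minus that of the $p_x$-coin, and let $G$ be the same difference for tails. Then $\Lambda=\sigma H-G/\sigma$. Since $\sigma^2$ is irrational,

$$(H,G)=(1,0)\ \text{ on acceptance},\qquad (H,G)=(0,K)\ \text{ on rejection}.$$

Which finite runs have positive probability does not depend on $(p_x,p_y)\in(0,1)^2$. So these identities hold for all coin probabilities.

Now take $p_x\ne p_y$. Let $\alpha$ be the acceptance probability of this procedure, and $\alpha^*$ its acceptance probability when the two coin probabilities are exchanged. The exchange multiplies the probability of a run by $(p_x/p_y)^H\lambda^G$, with $\lambda$ as in (6). Hence $\alpha^*=\alpha\,p_x/p_y$ and $1-\alpha^*=\lambda^K(1-\alpha)$. Adding these gives (6), so $\alpha=\alpha_K$. Continuity covers $p_x=p_y$.

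(iii) Suppose that, with positive probability, the move from $x$ to $y$ is accepted without a head of the $p_y$-coin. Then $\alpha(x,y)$ stays bounded away from zero as $p_y\to0$, contradicting $\alpha(x,y)\le b/a$. Hence $\alpha(x,y)$ is at most the mean number of such heads, which is at most $Kp_y$. Similarly $\alpha(y,x)\le Kp_x$. Together with (3), these bounds give

$$\alpha(x,y)\le \frac{b}{\max(M,\,c/K)}.$$

Compare this with Theorem 2 and with (1). ∎

Part (i) shows that Theorem 3 is sharp for every $K$ and $\delta$. If every proposed pair is a tie with $p=\delta$, then $\alpha_K=\alpha_{\rm MH}/(1+\varepsilon)$, and the variance bound is an equality for every $g$. By (5), no exact rule of cost at most $K$ at each pair has a smaller variance.

The argument for (iii) also explains why Vats et al. (2022) had to abandon functions of the ratio $b/a$. Such a function is unchanged when both coin probabilities are scaled towards zero, whereas $\alpha(x,y)\le N(x,y)p_y$.

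A rule forgets its flips after each iteration, and one might hope to beat the constant $\varepsilon$ by remembering them. To test this, take the state space $\{x,y\}$ with equal bounds, and always propose the other state. Let $g$ be the indicator of $y$, with mean $\psi=p_y/(p_x+p_y)$. The estimators below need not come from a Markov chain.

**Theorem 7.** *Let $\hat g_n$ be any estimator computed from $T_n$ adaptively chosen flips. Suppose that for all $p=(p_x,p_y)\in(\delta,1)^2$,*

$$\sqrt n(\hat g_n-\psi)\Rightarrow \mathrm N(0,v(p))\qquad\text{and}\qquad\Pr(T_n\le rnK)\to1\ \text{ for every } r>1.$$

*If constants $C$ and $\varepsilon'$ satisfy $v(p)\le C\,\mathrm{var}(g,P_{\rm MH})+\varepsilon'\,\mathrm{Var}_\pi(g)$ for all such $p$, then $\varepsilon'\ge(1-\delta)/(K\delta)$.*

*Proof.* We follow the method of Bahadur (1964). Write each coin probability as $\sin^2(\vartheta/2)$ with $0<\vartheta<\pi$, and let $\theta$ be the pair of angles. Fix an integer $h\ge1$ and a rational $r>1$, and put $\theta_n=\theta+hn^{-1/2}(-1,1)$. Then

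$$\sqrt n\{\psi(\theta_n)-\psi(\theta)\}\to h\gamma,\qquad\text{where }\gamma=\psi(1-\psi)(\sigma_x+\sigma_y).$$

Let $\mathcal A_n(\theta)=\{\hat g_n\ge\psi(\theta)-n^{-1/2},\ T_n\le rnK\}$. The functions $\{1/4-\Pr_\theta(\mathcal A_n(\theta))\}^+$, extended by zero outside the parameter set, tend to zero pointwise and hence in $L^1$. Their translates also tend to zero in $L^1$. Along a subsequence, therefore, $\liminf\Pr_{\theta_n}(\mathcal A_n(\theta_n))\ge1/4$ for almost every $\theta$.

Fix such a $\theta$. Let $R$ be the likelihood ratio of $\theta_n$ to $\theta$ for the first $\min(T_n,\lfloor rnK\rfloor)$ flips. For one flip of either coin, the likelihood ratio has $r$th moment $1+r(r-1)h^2/(2n)+O(n^{-3/2})$. Hence $\limsup E_\theta R^r\le\exp\{r^2(r-1)Kh^2/2\}$. Hölder's inequality gives, along the subsequence,

$$\liminf\ {\Pr}_\theta(\mathcal A_n(\theta_n))\ \ge\ 4^{-r/(r-1)}\exp(-r^2Kh^2/2).$$

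By asymptotic normality, the left side is at most $\exp\{-(h\gamma-1)^2/(2v)\}$ once $h\gamma>1$, read as zero if $v=0$. There are countably many pairs $(h,r)$, so we may let $h\to\infty$ and then $r\downarrow1$. This gives $v(p)\ge\gamma^2/K$ for almost every $p$.

Finally, let $p\to(\delta,\delta)$ through such points. Then $\gamma^2\to(1-\delta)/(4\delta)$ and $\mathrm{Var}_\pi(g)\to1/4$, while $\mathrm{var}(g,P_{\rm MH})=|2\psi-1|\,\mathrm{Var}_\pi(g)\to0$. ∎

## 5 Flipped seesaw algorithm

For priors on constrained spaces, Vats et al. (2022) use coins for the reciprocal of the target, so that $1/a=\tilde c_x\tilde p_x$ and $1/b=\tilde c_y\tilde p_y$. Then $a=(ab)\,\tilde c_y\tilde p_y$ and $b=(ab)\,\tilde c_x\tilde p_x$. A common factor in the bounds has no effect on Algorithm 1. We may therefore run it with

$$(c_x,p_x)=(\tilde c_y,\tilde p_y),\qquad(c_y,p_y)=(\tilde c_x,\tilde p_x).$$

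The same substitution turns the portkey algorithm into its flipped version. Theorems 1 to 6 carry over, except for the pseudo-marginal comparison in Theorem 4, whose assumption no longer holds.

## 6 Examples

### 6.1 Ties

At a tie, a portkey algorithm whose actual mean cost is $N$ accepts with probability $Np/2$, and necessarily $N\le1/p$. By (2), a rule with the same actual cost can improve on this by at most the factor

$$\frac{2}{Np+1-p}.$$

The seesaw algorithm achieves this factor whenever $N$ is an integer. For rare coins, the gain is close to 2 when the portkey truncates heavily, and close to 1 for the untruncated two-coin algorithm.

Table 1 shows the case $p=1/2$. There the pseudo-marginal rejection rate is $\binom{2K}{K}4^{-K}$, which is of order $K^{-1/2}$. The seesaw rejection rate is $1/(K+1)$.

**Table 1.** Stationary acceptance probabilities at a tie with $p=1/2$, computed from the exact formulas. Mean numbers of flips are in brackets.

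| $K$ | 1 | 3 | 9 | 99 |
|---|---|---|---|---|
| Portkey, $\beta=K/(K+1)$ | .167 (0.67) | .300 (1.20) | .409 (1.64) | .490 (1.96) |
| Pseudo-marginal | .500 (1) | .688 (3) | .815 (9) | .943 (99) |
| Seesaw, equal to the bound (2) | .500 (1) | .750 (3) | .900 (9) | .990 (99) |

### 6.2 Small proposed moves

Let $\pi(x)=C_xp_x$ on a compact subset of $\mathbb R^d$, where $C_x>0$ and $p_x\in(0,1)$ are continuous. Take a symmetric proposal whose moves have length at most $r$. By uniform continuity, the supremum $\rho_r$ of $\rho(x,y)$ over proposed pairs tends to 1 as $r\to0$. Let $P$ be built from any exact rules of cost at most $K$ at each pair. Theorem 6(i) and (5) give

$$\mathrm{var}(g,P_K)\le\rho_r\,\mathrm{var}(g,P)+(\rho_r-1)\mathrm{Var}_\pi(g).$$

The seesaw chain is thus asymptotically optimal in this class for each such target and every $g$, however much $p_x$ varies over the space.

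### 6.3 Gamma mixture of Weibulls

The first example of Vats et al. (2022) has state space $(0,\infty)$, a Gaussian random walk proposal, and the bound $C_x=k/(ex)$, where $k$ is the Weibull shape. By symmetry, as in Lee and Łatuszyński (2014, Proposition 3), the stationary mean cost of the two-coin algorithm is

$$\int_0^\infty\!\!\int_0^\infty\pi(x)q(x,y)\frac{C_x+C_y}{\pi(x)+\pi(y)}\,dy\,dx=\int_0^\infty\!\!\int_0^\infty C_x\,q(x,y)\,dy\,dx\ \ge\ \frac12\int_0^\infty C_x\,dx=\infty.$$

This agrees with the very long loops they report. Here $\inf_xp_x=0$, so Theorem 3 does not apply, but Theorem 4 does. For instance, take $K=9$ with a deadline of 17 flips, and reject negative proposals without flipping. The stationary mean cost is then at most 9, and no asymptotic variance exceeds that of portkey Barker's with $\beta=.90$.

## 7 Discussion

A bound on the mean execution time does not force a Bernoulli factory to fall below Barker's acceptance probability. With integer budget $K$ and coin probabilities at least $\delta$, the unavoidable worst-case loss relative to MH is exactly the factor $1+(1-\delta)/(K\delta)$. One algorithm attains it for all $\delta$.

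The rate $1/K$ has a price in the variability of the running time, and every exact rule must pay it. At a tie, (10) gives $|u|\ge\sigma$ in at least one direction. Let $T$ be the number of flips in that direction. Hölder's and Burkholder's inequalities give

$$\alpha\sigma\le|E(\Lambda\mathbb 1_{\rm reject})|\le(E\Lambda^4)^{1/4}(1-\alpha)^{3/4}\le C_p\,(ET^2)^{1/4}(1-\alpha)^{3/4},$$

where $C_p$ depends only on $p$. So a rejection probability of order $1/K$ requires $ET^2$ to be at least of order $K^3$. Where stability matters more, a deadline can be used. It gives up Theorem 3, but keeps exactness and Theorem 4.

The choice of $K$ depends on the other work in an iteration. If that work costs as much as $\omega$ flips, the cost per accepted move at a tie is $(\omega+K)(1+\sigma^2/K)$, which is smallest near $K=\sigma\sqrt\omega$. When flips are the only cost, this favours $K=1$, in line with Bornn et al. (2017) and Sherlock et al. (2017). Larger values pay off when proposals are expensive, as they are for diffusions.

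Our exact optimality results concern ties and worst cases, for integer $K$ and independent black-box coins. At other pairs we have only the factors in Theorem 6. The exact trade-off there remains open, as does the gain available from coupling the coins at $x$ and $y$.
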